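\documentclass[a4paper, 11pt]{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{\mathbf{d}}
\DeclareMathOperator{\MFG}{MFG}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\OOpt}{\mathbf{Opt}}
\DeclareMathOperator{\Eq}{Eq}
\DeclareMathOperator{\Lim}{Lim}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
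\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}

\setlist[enumerate, 1]{label={\textnormal{(\alph*)}}, ref={(\alph*)}}
\numberwithin{equation}{section}

\title{A short proof of existence of Lagrangian equilibria for first-order optimal-exit mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Mazanti's existence theorem for a mean field game in which agents minimize their travel time to a closed target plus an exit cost, under a speed limit that depends on the distribution of the population. The assumptions are those of the original theorem. The state space is a quasiconvex metric space with compact closed balls. The speed limit is continuous, lies between two positive constants, and is locally Lipschitz in position, uniformly in the distribution. The exit cost is nonnegative and Lipschitz, with a constant smaller than the inverse of the upper speed bound. The key observation is that an agent can absorb any small perturbation of the population and of the starting point by following the same route an explicit, exponentially growing distance behind. As a result, the proof solves no differential equation and needs no dynamic programming, regularity of the value function, or measurable selection. We also recover the convergence of equilibria for large time and their upper semicontinuous dependence on the initial distribution.

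\medskip
\noindent\textbf{2020 Mathematics Subject Classification.} 49N80, 91A16, 93C15.

\medskip
\noindent\textbf{Keywords.} Mean field games, Lagrangian equilibria, congestion, optimal exit, existence of equilibria.
\end{abstract}

\section{Introduction}

Mean field games, which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}, describe the strategic behavior of a continuum of agents who react to one another through their distribution. In the crowd motion model of Mazanti and Santambrogio \cite{MS}, the agents try to leave a domain as early as possible, and congestion takes the form of a speed limit
\begin{equation}\label{eq:intro}
\abs{\dot\gamma}(t) \le K(m_t, \gamma(t)),
\end{equation}
where $\gamma$ is the path of an agent and $m_t$ is the distribution of the crowd at time $t$. An equilibrium, in the Lagrangian sense, is a probability measure on paths, almost all of which are optimal for the speed limit that the measure itself generates.

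Variants of this model were studied in \cite{DM, SM1, SM2}. Mazanti \cite{M} then proved a common generalization of their single-population existence results. It allows an exit cost, a noncompact metric state space, and a function $K$ that is merely continuous in the measure and locally Lipschitz in space. The precise hypotheses are recalled in Section~\ref{sec:assumptions}. The purpose of this paper is to give a simpler proof of that theorem under the same hypotheses.

The difficulty in a fixed-point approach is that \eqref{eq:intro} makes the set of available paths depend on the population. To show that a limit of optimal paths is optimal, one must convert each competitor for the limit problem into a competitor for the nearby problems. In \cite{M}, this is done by changes of time, defined by differential equations and estimated by Gr\"onwall's inequality, as part of a study of the value function.

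We write the new competitor down explicitly. It follows the route of the old one, a distance
\[
\varepsilon(t) = \delta e^{(L+1)t}
\]
behind, where $L$ is a Lipschitz constant of $K$ in space and $\delta$ bounds the perturbation. Its speed limit is lower than that of the old competitor by at most $\delta + L\varepsilon(t)$, and letting the lag grow saves a speed of $\dot\varepsilon(t) \ge \delta + L\varepsilon(t)$. The initial lag $\delta$ leaves room to change the starting point. The two paths are always compared at the same instant, so the lack of Lipschitz regularity in time causes no trouble. Apart from this observation, which is Lemma~\ref{lem:lag}, the proof consists of compactness and Kakutani's theorem.

Section~\ref{sec:notation} fixes the notation and lists the classical results that we use. Section~\ref{sec:model} presents the game and compares our argument with earlier ones. Section~\ref{sec:prelim} contains the preliminary results, and existence is deduced in Section~\ref{sec:existence}. Sections~\ref{sec:asymptotic} and~\ref{sec:dependence} derive the two other main theorems of \cite{M}, on large-time behavior and on dependence on the initial distribution.

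\section{Notation and definitions}
\label{sec:notation}

We write $\R_+ = [0, +\infty)$ and $r_+ = \max(r, 0)$. In a complete separable metric space $(X, \dist)$, closed balls are denoted by $\overline B(x, R)$. The Polish space of continuous curves $\R_+ \to X$, with locally uniform convergence, is denoted by $\cC_X$, and $e_t(\gamma) = \gamma(t)$. A Lipschitz curve has a metric derivative $\abs{\dot\gamma}(t) = \lim_{r \to t} \dist(\gamma(r), \gamma(t))/\abs{r - t}$ for almost every $t$.

For a Polish space $Y$, the set $\cP(Y)$ of Borel probability measures carries the topology of weak convergence, and $f_\#\mu$ is the image of $\mu$ under $f$. For $p \in [1, +\infty)$, the set of measures in $\cP(X)$ with finite $p$-th moment is $\cP_p(X)$. The Wasserstein distance on it is defined by $\mathbf W_p(\mu, \nu)^p = \inf \int \dist(x, y)^p \diff\lambda(x,y)$, the infimum being over couplings $\lambda$ of $\mu$ and $\nu$.

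We rely on the following classical facts only.
\begin{enumerate}[label={(F\arabic*)}, ref={(F\arabic*)}]
\item\label{F:metric} If $\gamma$ is Lipschitz and $v \colon \R_+ \to \R_+$ is continuous, then $\abs{\dot\gamma} \le v$ almost everywhere if and only if $\dist(\gamma(a), \gamma(b)) \le \int_a^b v(t) \diff t$ whenever $a \le b$ \cite[Theorem~1.1.2]{AGS}.
\item\label{F:AA} (Arzel\`a--Ascoli.) If the closed balls of $X$ are compact, then, for $c > 0$, the $c$-Lipschitz curves that start in a given compact set form a compact subset of $\cC_X$.
\item\label{F:weak} The space $\cP(Y)$ is metrizable, finitely supported measures are dense in it, and convergence can be tested on bounded Lipschitz functions. If $\mu_n \to \mu$, then $\liminf \mu_n(U) \ge \mu(U)$ for every open set $U$ (Portmanteau). A subset of $\cP(Y)$ is relatively compact if and only if it is tight (Prokhorov). See \cite[Chapter~15]{AB}.
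\item\label{F:KFG} (Kakutani--Fan--Glicksberg.) Let $C$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every set-valued map $C \rightrightarrows C$ with closed graph and nonempty convex values has a fixed point \cite[Corollary~17.55]{AB}.
\end{enumerate}

\section{The model}
\label{sec:model}

\subsection{Description of the game}

The game $\MFG(X, \Gamma, K, g, m_0)$ is specified by a complete separable metric space $X$, a closed target $\Gamma \subset X$, a speed limit $K \colon \cP(X) \times X \to \R_+$, an exit cost $g \colon \Gamma \to \R_+$, and an initial distribution $m_0 \in \cP(X)$. The exit time and the cost of a curve $\gamma \in \cC_X$ are
\[
\tau(\gamma) = \inf\{t \ge 0 \mid \gamma(t) \in \Gamma\}, \qquad c(\gamma) = \tau(\gamma) + g\bigl(\gamma(\tau(\gamma))\bigr),
\]
both being $+\infty$ if $\gamma$ never meets $\Gamma$. A distribution of paths $Q \in \cP(\cC_X)$ generates the speed limit
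\[
k_Q(t, x) = K({e_t}_\# Q, x).
\]

\begin{definition}\label{def:optimal}
A Lipschitz curve $\gamma \in \cC_X$ is \emph{$Q$-admissible} if $\abs{\dot\gamma}(t) \le k_Q(t, \gamma(t))$ for almost every $t$. It is \emph{optimal} for $(Q, x)$ if, in addition, $\gamma(0) = x$, $\tau(\gamma) < +\infty$, $\gamma$ is constant on $[\tau(\gamma), +\infty)$, and $c(\gamma) \le c(\beta)$ for every $Q$-admissible curve $\beta$ with $\beta(0) = x$. We write $\Opt(Q, x)$ for the set of these curves, and $\OOpt(Q) = \bigcup_{x \in X} \Opt(Q, x)$.
\end{definition}

\begin{definition}\label{def:equilibrium}
Let $Q \in \cP(\cC_X)$ satisfy ${e_0}_\# Q = m_0$. It is a \emph{weak equilibrium} if $Q$-almost every curve belongs to $\OOpt(Q)$, and a \emph{strong equilibrium} if $\supp Q \subset \OOpt(Q)$.
\end{definition}

\subsection{Main assumptions}
\label{sec:assumptions}

The following are the hypotheses (H1)--(H4) and (H8)--(H10) of \cite{M}, in the same order.
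\begin{enumerate}[label={(A\arabic*)}, ref={(A\arabic*)}]
\item\label{A:X} The closed balls of $X$ centered at a fixed point $\mathbf 0$ are compact.
\item\label{A:Gamma} The target $\Gamma$ is closed and nonempty.
\item\label{A:g} The exit cost $g \colon \Gamma \to \R_+$ is $L_g$-Lipschitz.
\item\label{A:path} (Quasiconvexity.) For some $D > 0$, any two points $x, y \in X$ are joined by a unit-speed Lipschitz curve of length at most $D \dist(x, y)$.
\item\label{A:K} The function $K$ is continuous, with values in an interval $[K_{\min}, K_{\max}] \subset (0, +\infty)$.
\item\label{A:Lip} For each $R > 0$, the functions $K(\mu, \cdot)$, $\mu \in \cP(X)$, have a common Lipschitz constant $L_R > 0$ on $\overline B(\mathbf 0, R)$.
\item\label{A:small} $L_g K_{\max} < 1$.
\end{enumerate}

Let $\cL$ be the closed subset of $\cC_X$ formed by the $K_{\max}$-Lipschitz curves. It contains all admissible curves, so equilibria of either kind are concentrated on it. We therefore work in $\cP(\cL)$, regarded as a closed subset of $\cP(\cC_X)$. We also fix $y_0 \in \Gamma$ and set
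\begin{equation}\label{eq:theta}
\alpha = \frac{K_{\min}}{D}, \qquad t_0 = g(y_0) + \frac{\dist(\mathbf 0, y_0)}{\alpha}, \qquad \theta(x) = t_0 + \frac{\dist(\mathbf 0, x)}{\alpha}.
\end{equation}

\subsection{Comparison with earlier proofs}

To our knowledge, the only earlier proof of existence under \ref{A:X}--\ref{A:small} is that of \cite[Theorem~5.2]{M}. The proofs in \cite{MS, DM, SM1, SM2} require $g = 0$, or a Euclidean domain whose whole boundary is the target. The recent variational approach of \cite{MPS} concerns a different game, in which agents interact pairwise through the cost.

The argument of \cite{M} shows that the value function is locally Lipschitz in space, by a change of time and Gr\"onwall's inequality (Lemma~4.6 there). It extends this to the time variable by dynamic programming (Propositions~4.5 and~4.7), and obtains continuity in $Q$ by a second change of time and a second Gr\"onwall estimate (Proposition~4.13). Lemma~\ref{lem:lag} below replaces this entire chain. Three smaller steps also disappear. Treating the arrival time as a separate variable makes the cost continuous, so its lower semicontinuity (Lemma~3.10 there) is not needed. Working in $\cP(\cL)$ avoids the compact set built from a priori bounds on optimal paths (Propositions~4.11 and~4.12). Starting from finitely supported initial distributions avoids measurable selection (Corollary~4.17).

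Several ideas are borrowed. Applying Kakutani's theorem to distributions of strategies goes back to Mas-Colell \cite{MC}, and was done for measures on paths in \cite{CC, MS}. Reusing the route of a competitor with a new schedule appears in \cite{MS, DM, M}. Proving directly that optimal paths have a closed graph, without continuity of the value function, is the approach of \cite[Lemma~4.5]{DM}. That lemma, which treats a bounded Euclidean domain with its boundary as target, is the closest precedent for Proposition~\ref{prop:compact}. Exponential barriers are a standard device for differential inequalities \cite{W}. The approximation of points of a support in Lemma~\ref{lem:measures} is \cite[Proposition~5.1.8]{AGS}, and approximating $m_0$ after the fixed-point step is done, for instance, in \cite{A}. Our contribution is the explicit lag along the route and the short proof that it permits. No result of the papers on games just cited is used below.

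\section{Preliminary results}
\label{sec:prelim}

Throughout this section, \ref{A:X}--\ref{A:small} are assumed, and all measures on curves belong to $\cP(\cL)$.

\subsection{Properties of the optimal control problem}

If $Q_n \to Q$, $t_n \to t$, and $f \colon X \to \R$ is bounded and $1$-Lipschitz, then
\[
\abs*{\int f \circ e_{t_n} \diff Q_n - \int f \circ e_t \diff Q} \le K_{\max} \abs{t_n - t} + \abs*{\int f \circ e_t \diff (Q_n - Q)} \longrightarrow 0.
\]
By \ref{A:K}, the map $(Q, t, x) \mapsto k_Q(t, x)$ is therefore continuous. In particular, $Q_n \to Q$ implies that $k_{Q_n} \to k_Q$ uniformly on compact sets. By \ref{F:metric}, a curve $\gamma \in \cC_X$ is $Q$-admissible if and only if
\begin{equation}\label{eq:adm}
\dist(\gamma(a), \gamma(b)) \le \int_a^b k_Q(t, \gamma(t)) \diff t \qquad \text{whenever } 0 \le a \le b.
\end{equation}

\begin{definition}
A \emph{plan} for $(Q, x)$ is a pair $(\gamma, T)$, where $T \in \R_+$ and $\gamma$ is a $Q$-admissible curve that starts at $x$ and is equal to a point of $\Gamma$ on all of $[T, +\infty)$. Its cost is $J(\gamma, T) = T + g(\gamma(T))$. The infimum of these costs is denoted by $\varphi(Q, x)$, and a plan that attains it is called \emph{minimizing}.
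\end{definition}

\begin{lemma}\label{lem:plans}
We have $\varphi(Q, x) \le \theta(x)$. Moreover, $\gamma \in \Opt(Q, x)$ if and only if $(\gamma, T)$ is a minimizing plan for $(Q, x)$ for some $T$, and then $T = \tau(\gamma)$.
\end{lemma}

\begin{proof}
For the bound, travel from $x$ to $y_0$ at speed $K_{\min}$ along a curve given by \ref{A:path}, and then stop.

An admissible curve $\beta$ with $\tau(\beta) < +\infty$, stopped at time $\tau(\beta)$, gives a plan of cost $c(\beta)$. Conversely, a plan $(\gamma, T)$ satisfies $\tau(\gamma) \le T$ and, since $g$ is $L_g$-Lipschitz and $\gamma \in \cL$,
\[
J(\gamma, T) \ge c(\gamma) + (1 - L_g K_{\max})(T - \tau(\gamma)).
\]
By \ref{A:small}, it follows that $\varphi(Q, x)$ is also the infimum of $c$ over $Q$-admissible curves starting at $x$, and that minimizing plans have $T = \tau(\gamma)$. This gives the equivalence.
\end{proof}

The next lemma is the heart of the proof, and the only place where \ref{A:Lip} is used.

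\begin{lemma}\label{lem:lag}
Let $(\gamma, T)$ be a plan for $(Q, x)$, let $S > T$, and let $(Q_n, x_n) \to (Q, x)$. For all large $n$, there is a plan $(\beta_n, S)$ for $(Q_n, x_n)$ with $\beta_n(S) = \gamma(T)$.
\end{lemma}

\begin{proof}
The function $s(t) = \int_0^t k_Q(r, \gamma(r)) \diff r$ is a $C^1$ bijection of $\R_+$ with $\dot s \ge K_{\min}$. By \eqref{eq:adm}, the route $\sigma = \gamma \circ s^{-1}$ is $1$-Lipschitz, and it equals $\gamma(T)$ on $[s(T), +\infty)$. Choose $R > 1$ such that $\gamma$ stays in $\overline B(\mathbf 0, R - 1)$, and put $L = L_R$. Define
\[
\varepsilon(t) = \delta e^{(L+1)t}, \qquad u(t) = s(t) - \varepsilon(t),
\]
with $\delta > 0$ so small that $\varepsilon(S) \le \min\{1,\ K_{\min}/(L+1),\ s(S) - s(T)\}$. Then $u$ is nondecreasing on $[0, S]$, $u(0) = -\delta$, and $u(S) \ge s(T)$.

For all large $n$, we have
\[
D \dist(x_n, x) \le \delta \qquad \text{and} \qquad k_{Q_n}(t, \gamma(t)) \ge \dot s(t) - \delta \quad \text{for } t \in [0, S].
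\]
By the first inequality and \ref{A:path}, $\sigma$ extends to a $1$-Lipschitz curve $\sigma_n$ on $[-\delta, +\infty)$ with $\sigma_n(-\delta) = x_n$. Set $\beta_n = \sigma_n \circ u$ on $[0, S]$. Then $\beta_n(0) = x_n$ and $\beta_n(S) = \gamma(T)$, and we extend $\beta_n$ by this constant after time $S$.

For $t \in [0, S]$, we have $\gamma(t) = \sigma_n(s(t))$, so $\dist(\beta_n(t), \gamma(t)) \le \varepsilon(t) \le 1$. Hence \ref{A:Lip} gives
\[
k_{Q_n}(t, \beta_n(t)) \ge \dot s(t) - \delta - L \varepsilon(t) \ge \dot s(t) - (L+1)\varepsilon(t) = \dot u(t).
\]
Consequently, for $0 \le a \le b \le S$,
\[
\dist(\beta_n(a), \beta_n(b)) \le u(b) - u(a) \le \int_a^b k_{Q_n}(t, \beta_n(t)) \diff t.
\]
Since $\beta_n$ is constant after time $S$, it is $Q_n$-admissible by \eqref{eq:adm}.
\end{proof}

Existence and stability of optimal curves now follow from one compactness argument.

\begin{proposition}\label{prop:compact}
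Every set $\Opt(Q, x)$ is nonempty. If $Q_n \to Q$, $\gamma_n \in \OOpt(Q_n)$, and $\gamma_n \to \gamma$, then $\gamma \in \OOpt(Q)$. In particular, $\OOpt(Q)$ is closed.
\end{proposition}

\begin{proof}
Let $(Q_n, x_n) \to (Q, x)$, and let $(\gamma_n, T_n)$ be plans for $(Q_n, x_n)$ such that
\[
J(\gamma_n, T_n) \le \varphi(Q_n, x_n) + 1/n.
\]
We claim that a subsequence converges to a minimizing plan for $(Q, x)$. By Lemma~\ref{lem:plans}, this suffices: take $(Q_n, x_n) = (Q, x)$ for the first assertion, and $x_n = \gamma_n(0)$, $T_n = \tau(\gamma_n)$ for the second.

Since $g \ge 0$, we have $T_n \le \theta(x_n) + 1$. By \ref{F:AA}, we may thus assume that $(\gamma_n, T_n)$ converges to some $(\gamma, T)$. Passing to the limit in \eqref{eq:adm} shows that $\gamma$ is $Q$-admissible. Also, $\gamma(0) = x$ and, for $t \ge T$,
\[
\gamma(t) = \lim_{n \to \infty} \gamma_n(\max(t, T_n)) = \lim_{n \to \infty} \gamma_n(T_n) \in \Gamma.
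\]
So $(\gamma, T)$ is a plan for $(Q, x)$. For any plan $(\gamma', T')$ for $(Q, x)$ and any $S > T'$, Lemma~\ref{lem:lag} yields
\[
J(\gamma, T) = \lim_{n \to \infty} J(\gamma_n, T_n) = \lim_{n \to \infty} \varphi(Q_n, x_n) \le S + g(\gamma'(T')).
\]
Letting $S$ decrease to $T'$ proves that $(\gamma, T)$ is minimizing.
\end{proof}

\subsection{Properties of the mean field game}

Since $\OOpt(Q)$ is closed, the conditions $P(\OOpt(Q)) = 1$ and $\supp P \subset \OOpt(Q)$ are equivalent for $P \in \cP(\cL)$. Thus weak and strong equilibria are the same. We call them \emph{equilibria}, and write $\Eq(m_0)$ for the set of equilibria with initial distribution $m_0$.

\begin{lemma}\label{lem:measures}
Let $(P_n)$ and $(Q_n)$ be sequences in $\cP(\cL)$.
\begin{enumerate}
\item\label{it:tight} If ${e_0}_\# P_n \to m$ in $\cP(X)$, then a subsequence of $(P_n)$ converges to some $P$ with ${e_0}_\# P = m$.
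\item\label{it:closed} If $P_n \to P$, $Q_n \to Q$, and $P_n(\OOpt(Q_n)) = 1$ for all $n$, then $P(\OOpt(Q)) = 1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For \ref{it:tight}, the sequence $({e_0}_\# P_n)$ is tight, and $\cL \cap e_0^{-1}(A)$ is compact for every compact $A \subset X$ by \ref{F:AA}. Hence $(P_n)$ is tight. Prokhorov's theorem and the continuity of $e_0$ give the conclusion.

For \ref{it:closed}, let $\gamma \in \supp P$. Every open ball $U$ centered at $\gamma$ satisfies $\liminf P_n(U) \ge P(U) > 0$, so it meets $\OOpt(Q_n)$ for all large $n$. Thus $\gamma$ is a limit of curves $\gamma_n \in \OOpt(Q_n)$, and $\gamma \in \OOpt(Q)$ by Proposition~\ref{prop:compact}.
\end{proof}

Taking $P_n = Q_n$ in both parts gives the following.

\begin{corollary}\label{cor:stability}
If $m_{0,n} \to m_0$ in $\cP(X)$ and $Q_n \in \Eq(m_{0,n})$, then a subsequence of $(Q_n)$ converges to an element of $\Eq(m_0)$.
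\end{corollary}

\section{Main results}

\subsection{Existence of equilibria}
\label{sec:existence}

\begin{theorem}[{\cite[Theorem~5.2]{M}}]\label{thm:existence}
Assume \ref{A:X}--\ref{A:small}. For every $m_0 \in \cP(X)$, the game $\MFG(X, \Gamma, K, g, m_0)$ has an equilibrium, in both the weak and the strong sense.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:stability} and the density of finitely supported measures, we may assume that $m_0 = \sum_{i=1}^N p_i \delta_{x_i}$. Set
\[
\mathfrak Q = \{Q \in \cP(\cL) \mid {e_0}_\# Q = m_0\}, \qquad F(Q) = \{P \in \mathfrak Q \mid P(\OOpt(Q)) = 1\}.
\]
We view $\mathfrak Q$ inside the Hausdorff locally convex space of finite signed Borel measures on $\cL$, with the weak topology defined by bounded continuous functions. It is convex, it is nonempty because $\cL$ contains the constant curves, and it is compact by Lemma~\ref{lem:measures}\ref{it:tight}.

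For $Q \in \mathfrak Q$, the set $F(Q)$ is convex. It contains $\sum_i p_i \delta_{\gamma_i}$ for any choice of $\gamma_i \in \Opt(Q, x_i)$, so it is nonempty by Proposition~\ref{prop:compact}. The graph of $F$ is closed by Lemma~\ref{lem:measures}\ref{it:closed}. By \ref{F:KFG}, there is $Q \in \mathfrak Q$ with $Q \in F(Q)$, and this is an equilibrium.
\end{proof}

\begin{remark}
The theorem fails if the Lipschitz condition in \ref{A:Lip} is replaced by H\"older continuity with exponent $1/2$. Take $X = [0, 1]$, $\Gamma = \{1\}$, $g = 0$, $m_0 = \delta_0$, and
\[
K(\mu, x) = 1 + \sqrt{(x - \overline\mu)_+}, \qquad \overline\mu = \int y \diff\mu(y).
\]
Suppose that $Q$ is a weak equilibrium. Then $k = k_Q$ is nondecreasing in $x$, and all curves in $\Opt(Q, 0)$ reach $1$ at the same time $T$. If $\gamma$ is one of them, the curve $\min\{1, \int_0^t k(r, \gamma(r)) \diff r\}$ lies above $\gamma$ and is therefore admissible. It cannot reach $1$ before time $T$, so $\int_0^T k(t, \gamma(t)) \diff t \le 1 = \int_0^T \dot\gamma(t) \diff t$. Hence $\dot\gamma = k(t, \gamma)$ almost everywhere on $[0, T]$.

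It follows that the squared difference of two curves in $\Opt(Q, 0)$ is nondecreasing on $[0, T]$. It vanishes at $T$, so the curves coincide. Thus $Q = \delta_\gamma$, which gives $k(t, \gamma(t)) = 1$, $\gamma(t) = \min\{t, 1\}$, and $T = 1$. But then $\min\{1, t + t^2/4\}$ is admissible and reaches $1$ before time $1$, a contradiction.
\end{remark}

\subsection{Asymptotic behavior}
\label{sec:asymptotic}

Let $Q$ be an equilibrium. By Lemma~\ref{lem:plans}, each $\gamma \in \OOpt(Q)$ is constant on $[\theta(\gamma(0)), +\infty)$. Hence $e_\infty = \lim_{t \to +\infty} e_t$ is a Borel map from $\OOpt(Q)$ to $\Gamma$, and
\begin{equation}\label{eq:remaining}
\dist(e_t(\gamma), e_\infty(\gamma)) \le K_{\max} \bigl(\theta(\gamma(0)) - t\bigr)_+ \qquad \text{for } t \ge 0.
\end{equation}
With $\alpha$ and $t_0$ as in \eqref{eq:theta}, put $\psi(R) = R + K_{\max}(t_0 + R/\alpha)$. The next statement is \cite[Theorem~5.4]{M}, where the right-hand side of \eqref{eq:rate} has an additional factor $2^p$.

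\begin{theorem}\label{thm:asymptotic}
Assume \ref{A:X}--\ref{A:small}. Let $Q \in \Eq(m_0)$, and set $m_t = {e_t}_\# Q$ for $t \in [0, +\infty]$.
\begin{enumerate}
\item\label{it:conv} The measures $m_t$ converge weakly to $m_\infty$ as $t \to +\infty$.
\item\label{it:rate} If $m_0 \in \cP_p(X)$ with $p \in [1, +\infty)$, then $m_t \in \cP_p(X)$ for all $t \in [0, +\infty]$ and, for $t \in [t_0, +\infty)$,
\begin{equation}\label{eq:rate}
\mathbf W_p(m_t, m_\infty)^p \le \int_{X \setminus \overline B(\mathbf 0, \alpha(t - t_0))} \psi(\dist(\mathbf 0, x))^p \diff m_0(x).
\end{equation}
\item\label{it:finite} If $m_0$ is supported in $\overline B(\mathbf 0, R)$, then every $m_t$ is supported in $\overline B(\mathbf 0, \psi(R))$, and $m_t = m_\infty$ for $t \ge t_0 + R/\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
For bounded continuous $f \colon X \to \R$, inequality \eqref{eq:remaining} gives
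\begin{equation}\label{eq:tail}
\abs*{\int f \diff m_t - \int f \diff m_\infty} \le 2 \sup\abs{f} \; m_0(\{\theta > t\}).
\end{equation}
This proves \ref{it:conv} and the last assertion of \ref{it:finite}. Each $\gamma \in \Opt(Q, x)$ stays within distance $K_{\max}\theta(x)$ of $x$, hence in $\overline B(\mathbf 0, \psi(\dist(\mathbf 0, x)))$. This proves the assertions on supports and moments. Finally, the coupling $(e_t, e_\infty)_\# Q$ and \eqref{eq:remaining} give
\[
\mathbf W_p(m_t, m_\infty)^p \le K_{\max}^p \int_X (\theta(x) - t)_+^p \diff m_0(x).
\]
The integrand vanishes on $\overline B(\mathbf 0, \alpha(t - t_0))$, and $K_{\max}\theta(x) \le \psi(\dist(\mathbf 0, x))$, so \eqref{eq:rate} follows.
\end{proof}

\subsection{Dependence on the initial distribution}
\label{sec:dependence}

Let $\Lim(m_0) = \{{e_\infty}_\# Q \mid Q \in \Eq(m_0)\}$. Recall that a set-valued map $\Phi$ is upper semicontinuous if $\{z \mid \Phi(z) \subset U\}$ is open for every open set $U$.

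\begin{theorem}[{\cite[Theorem~5.7 and Corollary~5.12]{M}}]
Assume \ref{A:X}--\ref{A:small}. The maps $\Eq \colon \cP(X) \rightrightarrows \cP(\cC_X)$ and $\Lim \colon \cP(X) \rightrightarrows \cP(X)$ are upper semicontinuous, with nonempty compact values and closed graphs.
\end{theorem}

\begin{proof}
The values are nonempty by Theorem~\ref{thm:existence}. Let $m_{0,n} \to m_0$ and $Q_n \in \Eq(m_{0,n})$. By Corollary~\ref{cor:stability}, after extraction, $Q_n \to Q \in \Eq(m_0)$. Fix a bounded continuous function $f$ and $t \ge 0$. We apply \eqref{eq:tail} to $Q_n$ and to $Q$, and use ${e_t}_\# Q_n \to {e_t}_\# Q$ together with the Portmanteau theorem for the closed set $\{\theta \ge t\}$. This gives
\[
\limsup_{n \to \infty} \abs*{\int f \circ e_\infty \diff Q_n - \int f \circ e_\infty \diff Q} \le 4 \sup\abs{f} \; m_0(\{\theta \ge t\}).
\]
Letting $t \to +\infty$, we obtain ${e_\infty}_\# Q_n \to {e_\infty}_\# Q$.

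Thus, for $\Phi = \Eq$ and for $\Phi = \Lim$, any sequence $z_n \in \Phi(m_{0,n})$ with $m_{0,n} \to m_0$ has a subsequence converging to a point of $\Phi(m_0)$. The graph of $\Phi$ is therefore closed, and taking $m_{0,n} = m_0$ shows that its values are compact. If $U$ is an open set containing $\Phi(m_0)$, no such sequence can remain outside $U$, which proves upper semicontinuity.
\end{proof}

\end{document}
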